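# The Autoregressive Method of Density Estimation at Orders Proportional to the Sample Size

Claude

*Autonomous unpublished manuscript*

## Summary

An autoregressive estimator of order $p$ is fitted to $n$ independent observations from a density $f$ on the circle of length one, and $p/n\to c\in(0,1)$. For every $f$ we find the limiting distribution of the values of the empirical Christoffel function. It is governed by a constrained equilibrium density and by one least squares problem for a Poisson process. When $c<\operatorname{ess\,inf}f$, we deduce a Szegő limit theorem for the estimated innovation variance, and we find the limiting distribution and $L^1$ error of the estimator. When $c>\operatorname{ess\,inf}f$, the variance tends to zero and the estimator tends to zero in measure on a set that we identify.

*Key words and phrases.* Density estimation, autoregressive method, Szegő's theorem, Christoffel function, Poisson process, order selection.

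## 1. Introduction

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R/\mathbb Z$, and write $e(x)=e^{2\pi ix}$. For $p<n$, the autoregressive method solves

$$\hat\sigma_p^2=\min_{\alpha}\frac1n\sum_{i=1}^n\Big|1+\sum_{j=1}^p\alpha_je(jX_i)\Big|^2 .\tag{1.1}$$

The normal equations are the Yule–Walker equations for the $p\times p$ Toeplitz matrix $\hat R_p$ of the sample characteristic function. Their solution gives the estimator

$$\hat f_p(x)=\hat\sigma_p^2\Big|1+\sum_{j=1}^p\hat\alpha_{jp}e(jx)\Big|^{-2}.\tag{1.2}$$

Carmichael (1978) considered smooth densities bounded above and below. He proved that if $p\to\infty$ and $p^3/n\to0$, then $\hat f_p$ tends to $f$ and $\hat\sigma_p^2$ tends to Szegő's constant $\exp\int\log f$. His proof needs $\hat R_p$ to be close to its mean in norm. This is now known to hold when $p\log p/n\to0$ (Cohen, Davenport and Leviatan (2013); see also Bass and Gröchenig (2005) and Lasserre and Pauwels (2019)).

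Much less is known when $p$ is proportional to $n$. The eigenvalue distribution of $\hat R_p$ converges (Ryan and Debbah (2009), Tucci and Whiting (2011)), but this does not control its inverse or determinant. Rakhmanov (1996) and Dragnev and Saff (1997) found the exponential order of growth of discrete orthogonal polynomials. Baik et al. (2007) obtained precise asymptotics for regularly placed nodes. With random nodes, gaps and clusters persist at the scale $1/n$ and change the limits.

In this paper we determine these limits. Let $p/n\to c\in(0,1)$ and $c_*=\operatorname{ess\,inf}f$.

1. For every density $f$, the values of $n^{-1}\sum_{k<p}1/\hat f_k$ have a limiting distribution, described by one family of random variables $\mathcal K_b$ that does not depend on $f$ (Theorem 5.1). This is the counterpart for a sample of the theorems of Máté, Nevai and Totik (1991) and Totik (2000).

2. There is a function $\Psi$, also independent of $f$, such that in probability
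$$\hat\sigma_p^2\to\exp\int\big[\log f-\Psi(c/f)\big]\quad\text{if }c<c_*,\qquad \hat\sigma_p^2\to0\quad\text{if }c>c_*$$
(Theorem 6.4).

3. If $c<c_*$, the values of $\hat f_p/f$ are distributed in the limit as the reciprocal of the derivative of $\mathcal K_b$ at $b=c/f$ (Theorem 7.2). For every $f$ and $c$ we identify the set on which $\hat f_p\to0$ in measure (Theorem 7.3).

4. If $c_*>0$, selection of the order by a penalty $Ap/n$, over $p\le\varepsilon n$ with $\varepsilon$ small, is $L^1$-consistent exactly when $A>\int1/f$ (Corollary 7.4).

We do not find the limit of $\hat\sigma_p^2$ at $c=c_*$, nor the full limit law of a single $\hat f_p$ when $c\ge c_*$.

## 2. Probabilistic description of the limits

Put $\operatorname{sinc}v=\sin(\pi v)/(\pi v)$. Let $\mathcal F$ be the set of finite sums $F(v)=\sum_ja_j\operatorname{sinc}(v-j)$ with $a_0=1$. Let $\Pi$ be a Poisson process of rate one on $\mathbb R$. For $0<b<1$ define

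$$\mathcal L_b=\inf_{F\in\mathcal F}\sum_{v\in\Pi}|F(bv)|^2,\qquad \mathcal K_b=\frac1{\mathcal L_b},\qquad \mathcal H_b=\frac1{1+\mathcal L_b}.\tag{2.1}$$

The infimum is unchanged if the $a_j$ have rational real and imaginary parts. We set $\mathcal K_0=0$, $\mathcal K_1=\infty$ and $\mathcal H_1=1$.

The constrained equilibrium density $\lambda_c$ of Rakhmanov (1996) minimizes

$$\mathcal E(\lambda)=-\iint\log|2\sin\pi(x-y)|\,\lambda(x)\lambda(y)\,dx\,dy=\sum_{k\ge1}\frac{|\hat\lambda(k)|^2}{k}$$

subject to $0\le\lambda\le f$ and $\int\lambda=c$. The constraint set is convex and weakly compact in $L^1$, and it contains a bounded function. Since $\mathcal E$ is lower semicontinuous and strictly convex, $\lambda_c$ exists and is unique. If $c\le c_*$, then $\lambda_c\equiv c$.

Put $\rho_c=\lambda_c/f$ where $f>0$, and $\rho_c=1$ where $f=0$. We call $S_c=\{\rho_c=1\}$ the saturated set.

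For random functions $W_n$ and a family of random variables $W(x)$, we write $W_n\rightsquigarrow W$ if

$$\int_A\chi(W_n(x))\,dx\to\int_AE\chi(W(x))\,dx\quad\text{in probability}$$

for every Borel set $A$ and every bounded continuous $\chi$.

We use the following sets of conditions.

**Conditions A:** $f$ is any density, and $p/n\to c\in(0,1)$.

**Conditions B:** Conditions A hold and $c<c_*$.

**Conditions C:** Conditions A hold, and $f$ is a positive step function with finitely many steps that does not take the value $c$.

Conditions C serve only in the proofs. Differences of points of the circle are taken in $[-\frac12,\frac12)$. The letters $C$ and $\kappa$ denote positive constants independent of $n$.

## 3. Approximation theory for a random sample

Let $\varphi_0,\dots,\varphi_{n-1}$ be the orthonormal polynomials in $e(x)$ of the empirical measure. We use the following classical facts (Grenander and Szegő (1958); Simon (2005), Chapter 1). The estimator is $\hat f_k=|\varphi_k|^{-2}$, and $\int|\varphi_j|^2\hat f_k=1$ for $j\le k$. The numbers $s_k=-\log\hat\sigma_k^2$ increase from $s_0=0$, and

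$$s_k=-\int\log\hat f_k,\qquad \log\det\hat R_p=-\sum_{k<p}s_k .$$

Let $\mathcal P_p$ be the space of polynomials in $e(x)$ of degree less than $p$. The Christoffel function is

$$L_p(x)=\min\Big\{\sum_i|P(X_i)|^2:\ P\in\mathcal P_p,\ P(x)=1\Big\}.\tag{3.1}$$

Put $K_p=1/L_p$ and $h_p=1/(1+L_p)$. With $\mathbf v(x)=(e(kx))_{k<p}$ and $A_n=\sum_{i\le n}\mathbf v(X_i)\mathbf v(X_i)^*$, we have

$$K_p=\mathbf v^*A_n^{-1}\mathbf v=\frac1n\sum_{k<p}\frac1{\hat f_k}.$$

Both $K_p$ and $h_p$ increase when $p$ increases or when points are deleted.

**Lemma 3.1.** *For $p\le n$,*

$$E\int h_pf=\frac p{n+1}.\tag{3.2}$$

*Samples from two densities $f$ and $\tilde f$ can be coupled so that*

$$E\int|h_p-\tilde h_p|\,f\le2\|f-\tilde f\|_1.\tag{3.3}$$

*Proof.* Define $h_p(x;\xi)$ through (3.1) for any finite set $\xi$. For $y\in\xi$, the number $h_p(y;\xi\setminus y)$ is a diagonal entry of the orthogonal projection of $\ell^2(\xi)$ onto $\mathcal P_p|_\xi$. These numbers therefore sum to $\min(p,|\xi|)$. Exchangeability of $n+1$ observations gives (3.2).

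Couple $n+1$ pairs of observations maximally. Let $\xi_0$ be the set of common points and $d$ the number of pairs that differ. On passing from either sample to $\xi_0$, the diagonal entries at $\xi_0$ increase, and their sum goes from at least $p-d$ to at most $p$. So the entries of the two samples differ on $\xi_0$ by at most $2d$ in total. Taking expectations gives $E\int|h_p-\tilde h_p|\min(f,\tilde f)\le\|f-\tilde f\|_1$, which implies (3.3). □

The next construction goes back to Ingham (1934).

**Lemma 3.2.** *For each $m\ge1$ there is $M_m\in\mathcal P_{m+1}$ with $M_m(0)=1$, $|M_m|\le1$ and*
$$|M_m(y)|\le\exp\big(1-(m|y|/6)^{3/4}\big).$$

*Proof.* Multiply the polynomials $r_j^{-1}\sum_{k<r_j}e(ky)$, where $r_j=\lceil m/(4j^{4/3})\rceil$ and $j\ge1$. The degree is $\sum(r_j-1)\le m$. The $j$th factor has modulus at most $\min(1,1/(2r_j|y|))$, which is at most $e^{-1}$ when $j\le(m|y|/6)^{3/4}$. □

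The following bound takes the place of a bound on $\|\hat R_p^{-1}\|$.

**Lemma 3.3.** *If $f\equiv1$ and $c<1$, then $E\int\log^2(1+K_p)\le C$ for all large $n$ and all $p\le cn$. Under Conditions B, $\int\log^2(1+K_p)=O_P(1)$.*

*Proof.* Let $f\equiv1$, $p=\lfloor cn\rfloor$, $q=\lfloor(1+c)n/2\rfloor$ and $m=q-p$.

We first select $q$ well distributed sample points, by the queueing construction of Loynes (1962). Let $N$ be the right-continuous counting function of the periodically extended sample, and put
$$U(t)=N(t)-qt,\qquad V(t)=\inf_{s\ge t}U(s).$$
The function $V$ is constant between sample points, rises by at most one at each, and satisfies $V(t+1)=V(t)+n-q$. Discard the points where $\lfloor V\rfloor$ jumps, and let $S$ index the $q$ points that remain. Then $d=U-\lfloor V\rfloor$ is a periodic primitive of $\sum_{i\in S}\delta_{X_i}-q\,dx$, and

$$0\le d(t)\le1+\sup_{0\le s\le1}\big[qs-N(t+s)+N(t)\big].$$

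If $N$ were a Poisson process of rate $n$, the exponential of $1-c$ times the bracket would be a supermartingale. The supremum would then exceed $y$ with probability at most $e^{-(1-c)y}$. Such a process has at most $n$ points in a unit interval with probability at least $\frac12$, and deleting points increases the supremum. So for the sample the probability is at most $2e^{-(1-c)y}$. Hence $E\int d^8\le C$.

Let $\Omega(z)=\prod_{i\in S}(1-ze(-X_i))$. On the circle, $\log|\Omega|$ is $\pi$ times the conjugate function of $d$. Conjugation is bounded on $L^8$, so $E\int\log^8|\Omega|\le C$. Put $r=e^{-1/n}$, $w(x)=\log|\Omega(re(x))|$ and

$$k(y)=\log\frac{|1-re(y)|}{\sqrt r\,|1-e(y)|}=\frac12\log\Big(1+\frac{(1-r)^2}{r|1-e(y)|^2}\Big).$$

Since $k\ge0$ and $|1-re(y)|\ge1-r$, the Lagrange polynomials $l_i\in\mathcal P_q$ of the selected points satisfy

$$\log|l_i(x)|\le w(x)+b_i,\qquad b_i=|w(X_i)|+\sum_{j\le n,\ j\ne i}k(X_i-X_j).$$

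We have $\int k^s\le C/n$ for $s=1,\dots,4$, so the last sum has a bounded fourth moment. By Jensen's inequality, $n^{-1}\sum_iw(X_i)^4\le\int\Gamma\log^4|\Omega|$, where $\Gamma$ is the Poisson integral of the empirical measure at radius $r$. Since $E\int\Gamma^2\le2$, Schwarz's inequality gives $E\sum_ib_i^4\le Cn$.

For $P\in\mathcal P_p$, apply Lagrange interpolation to $P(\cdot)M_m(\cdot-x)\in\mathcal P_q$ and evaluate at $x$. With $a_i(x)=\frac12(m|X_i-x|/6)^{3/4}$, this gives

$$K_p(x)\le\sum_{i\in S}|l_i(x)M_m(X_i-x)|^2\le\exp\Big(2+2w(x)+2\max_i(b_i-a_i(x))_+\Big)\sum_ie^{-2a_i(x)}.$$

Now
$$E\int w^2\le C,\qquad \int\max_i(b_i-a_i)_+^2\le\frac Cm\sum_ib_i^{10/3},\qquad \int\sum_ie^{-2a_i}\le\frac{Cn}m .$$
Since $m\ge\kappa n$ and $\log^2(1+t)\le t$, the first assertion follows.

Under Conditions B, the sample contains a uniform subsample whose size is binomial with parameters $n$ and $c_*$. Deleting the other points increases $K_p$, which proves the second assertion. □

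**Lemma 3.4.** *$E\mathcal H_b\ge b$ for $0<b<1$.*

*Proof.* Let $f\equiv1$ and $p/n\to c<b$. Define

$$L^{\varepsilon,R}(x)=\min\Big\{\sum_{n|X_i-x|\le R}|P(X_i)|^2+\varepsilon n\int|P|^2:\ P\in\mathcal P_p,\ P(x)=1\Big\},$$

and define $K^{\varepsilon,R}$ and $h^{\varepsilon,R}$ from it as before. Their laws do not depend on $x$. We have
$$K^{\varepsilon,\infty}=\mathbf v^*(A_n+\varepsilon n)^{-1}\mathbf v\le\min(K_p,1/\varepsilon).$$
The Sherman–Morrison formula and exchangeability give

$$(n+1)Eh^{\varepsilon,\infty}=p-\varepsilon n\,E\operatorname{tr}(A_{n+1}+\varepsilon n)^{-1}\ge p-nE\min(\varepsilon K_p,1).$$

Since $h^{\varepsilon,R}\ge h^{\varepsilon,\infty}$, Lemma 3.3 yields $\liminf_nEh^{\varepsilon,R}\ge c-\delta(\varepsilon)$. Here $\delta(\varepsilon)$ does not depend on $R$ and tends to zero with $\varepsilon$.

For finite $R$, we have $K^{\varepsilon,R}(0)=\Gamma_{00}-\Gamma_0^*(I+\Gamma)^{-1}\Gamma_0$. The entries are the values, at $0$ and at the points of the window, of the reproducing kernel for the norm $\varepsilon n\int|P|^2$. In the variable $v=nx$, and up to unimodular factors that cancel, this kernel tends locally uniformly to $\varepsilon^{-1}c\operatorname{sinc}(c(v-v'))$. Therefore $L^{\varepsilon,R}(0)$ converges in law to

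$$\mathcal L^{\varepsilon,R}=\min\Big\{\sum_{v\in\Pi,\ |v|\le R}|F(v)|^2+\varepsilon\int_{\mathbb R}|F|^2\Big\},$$

the minimum being over $F\in L^2(\mathbb R)$ with spectrum in $[-c/2,c/2]$ and $F(0)=1$.

The minimizer satisfies $|F|^2\le\mathcal L^{\varepsilon,R}/\varepsilon$. Put $\eta=(b-c)/2$ and $\tilde F(v)=F(v)\operatorname{sinc}^2(\eta v)$. By the sampling theorem,
$$\tilde F(v)=\sum_j\tilde F(j/b)\operatorname{sinc}(bv-j).$$
This series converges in $\ell^2(\Pi)$ almost surely, because its coefficients are $O(j^{-2})$ and $E\sum_{v\in\Pi}\operatorname{sinc}^2(bv-j)=1/b$. Hence

$$\mathcal L_b\le\mathcal L^{\varepsilon,R}\Big(1+\varepsilon^{-1}\sum_{v\in\Pi,\ |v|>R}\operatorname{sinc}^4(\eta v)\Big).$$

Letting $R\to\infty$ gives $E\mathcal H_b\ge c-\delta(\varepsilon)$. Now let $\varepsilon\to0$ and $c\to b$. □

## 4. Local study

In this section Conditions C hold and $\lambda=\lambda_c$. For complex $y$ put

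$$u(y)=\int\log|2\sin\pi(y-t)|\,\lambda(t)\,dt,\qquad\gamma=\min_{\mathbb R}u .$$

**Lemma 4.1.** *There are an open set $B$ and a version of $\lambda$ with the following properties.*

*(a) $\lambda=f$ a.e. on $\{u>\gamma\}$, while $u=\gamma$ and $c\le\lambda<f$ on $B$. These two sets cover the circle up to a null set.*

*(b) Each $x\in B$ is the center of a disc $V$, of radius less than $\frac14$, with $V\cap\mathbb R\subset B$, that carries an analytic function $\theta$ with bounded derivative such that*
$$\theta(x)=0,\qquad\theta'=\lambda\ \text{ on }V\cap\mathbb R,\qquad\operatorname{Re}\theta'\ge c/2,\qquad u=\gamma+\pi|\operatorname{Im}\theta| .$$

*Proof.* Since $\lambda$ is bounded, $u$ is continuous. Moving mass from $\{\lambda>0\}$ to $\{\lambda<f\}$ cannot lower $\mathcal E$, so
$$\operatorname*{ess\,sup}_{\{\lambda<f\}}u\le\operatorname*{ess\,inf}_{\{\lambda>0\}}u.$$
A lower bound for $u$ on the support of $\lambda$ holds everywhere (Ransford (1995), Theorem 3.1.4). Hence $u=\gamma$ a.e. on $\{\lambda<f\}$.

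For $\operatorname{Im}y>0$ put
$$H(y)=\int\frac{1+e(y-t)}{1-e(y-t)}\,\lambda(t)\,dt .$$
As a function of $e(y)$, it belongs to the Hardy space $H^2$, and $u$ is the real part of a primitive of $-\pi iH$. On the real line $u$ is absolutely continuous, with $u'=\pi\operatorname{Im}H$ and $\lambda=\operatorname{Re}H$ a.e. Since $u'=0$ a.e. on $\{u=\gamma\}$, we have $(\lambda-f)\operatorname{Im}H=0$ a.e.

We now square, a familiar device in equilibrium problems. On an open interval where $f=a$, the $H^1$ function $(H-a)^2$ has real boundary values, so it continues analytically across the interval. Thus $(\lambda-a)^2=\max((H-a)^2,0)$ has a continuous version there. Let $B$ be the open set of points in these intervals where $\lambda<f$. Then $u=\gamma$ on $B$.

On the part of such an interval where $\lambda=f$ and $u=\gamma$, we have $H=a$ a.e. This set is null, because $H(i\infty)=c\ne a$.

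On $B$ the function $H$ is real, so it continues analytically across $B$ and equals $\lambda$ there. For $t>0$, the function $u(x+it)-\pi ct$ is the Poisson integral of $u$, so it is at least $\gamma$. Differentiating at $t=0$ gives $\lambda(x)\ge c$ for $x\in B$. Finally, take $\theta(y)=\int_x^yH$ in a small disc. □

We now construct polynomials that imitate a given $F\in\mathcal F$ near $x$ and are negligible at distant sample points.

**Lemma 4.2.** *Let $p=\lceil cn+2n^{0.9}\rceil$. If $u(x)>\gamma$, then $L_p(x)\to0$ in probability. If $x\in B$ and $F\in\mathcal F$, then*

$$L_p(x)\le\sum_i\big|F\big(n\lambda(x)(X_i-x)\big)\big|^2+o_P(1).\tag{4.1}$$

*Proof.* Let $I$ be empty in the first case, and $I=V\cap\mathbb R$ in the second. Form a set $Z$ from two kinds of points:

- the points $t_j\in I$ with $n\theta(t_j)=j\in\mathbb Z$;
- the sample points outside $I$, each retained independently with probability $\lambda(X_i)/f(X_i)$.

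By Kolmogorov's theorem on empirical distribution functions,

$$D=1+\sup_{\text{arcs }J}\Big|\#(Z\cap J)-n\int_J\lambda\Big|=O_P(\sqrt n).$$

Put $T(y)=\prod_{t\in Z}2\sin\pi(y-t)$. For real $y$, the function $t\mapsto\max(\log|2\sin\pi(y-t)|,-\log n)$ has variation $O(\log n)$, and the truncation changes its integral against $\lambda$ by $O(1/n)$. Integration by parts gives

$$\log|T(y)|\le nu(y)+CD\log n,\qquad y\in\mathbb R.$$

Almost surely, every sample point with $u>\gamma$ belongs to $Z$. Therefore

$$\max_i\log|T(X_i)|\le n\gamma+CD\log n.\tag{4.2}$$

In the first case, $\log|T(x)|=nu(x)+o_P(n)$ by the law of large numbers. Up to a unimodular factor, $T$ is a polynomial of degree $|Z|=cn+O_P(\sqrt n)$. So (4.2) gives $L_p(x)\to0$.

In the second case, $T$ and $\sin(\pi n\theta)$ have the same simple zeros in $V$. Thus $T=\pm e^{\beta}\sin(\pi n\theta)$, with $\beta$ analytic in $V$ and real on $I$. For nonreal $y\in V$, integration by parts gives

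$$\big|\log|T(y)|-nu(y)\big|\le CD\log(1/|\operatorname{Im}y|).$$

The function $\log|\sin\pi n\theta|-\pi n|\operatorname{Im}\theta|$ obeys the same bound, since $|\operatorname{Im}\theta|\ge c|\operatorname{Im}y|/2$. By Lemma 4.1(b), the area integral of $|\operatorname{Re}\beta-n\gamma|$ over $V$ is therefore at most $CD$. As $\operatorname{Re}\beta$ is harmonic,

$$|\beta-n\gamma|+|\beta'|\le CD\quad\text{on the middle half }I'\text{ of }I.\tag{4.3}$$

Let $m=\lfloor n^{0.9}\rfloor$. For fixed $j$ define

$$P_j(y)=\pm\frac{e^{-\beta(x)}\,T(y)\,M_m(y-x)}{n\lambda(x)\sin\pi(y-t_j)}.$$

With a suitable sign we have, on $I$,

$$P_j(y)=\operatorname{sinc}(n\theta(y)-j)\cdot\frac{\pi(\theta(y)-\theta(t_j))}{\lambda(x)\sin\pi(y-t_j)}\cdot e^{\beta(y)-\beta(x)}M_m(y-x).$$

Hence $P_j(x)=\delta_{j0}$. By (4.3) and Bernstein's inequality $|M_m'|\le2\pi m$,
$$P_j(x+v/n)\to\operatorname{sinc}(\lambda(x)v-j)$$
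locally uniformly in $v$, in probability.

Since $D\log n=o_P(m^{3/4})$, Lemma 3.2 gives, with probability tending to one,

$$|P_j(X_i)|\le\frac{C_j}{1+n|X_i-x|}\quad\text{for all }i.$$

Here we use (4.3) for the points in $I'$, and (4.2) with (4.3) for the others. The sum of $(1+n|X_i-x|)^{-2}$ over $n|X_i-x|>R$ has mean $O(1/R)$.

Let $a_j$ be the coefficients of $F$. Up to a unimodular factor, $\sum a_jP_j$ is a polynomial of degree less than $|Z|+m$, and $|Z|+m\le p$ with probability tending to one. Substituting this polynomial in (3.1) proves (4.1). □

## 5. Limit of the Christoffel function

Lemma 4.2 bounds $h_p$ from below. We show that this lower bound already accounts for the total mass (3.2), so it is exact. This way of arguing is known for deterministic measures (Simon (2009), Berman (2009)).

**Theorem 5.1.** *Let $f$ be any density, and let $p_l/n\to c_l\in(0,1)$ for $l=1,\dots,d$. Then, in $[0,\infty]^d$,*

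$$(K_{p_1},\dots,K_{p_d})\rightsquigarrow(\mathcal K_{\rho_{c_1}},\dots,\mathcal K_{\rho_{c_d}}).\tag{5.1}$$

*Moreover $\lambda_c\ge\min(f,c)$ a.e., and for $0<b<1$,*

$$E\mathcal H_b=b,\qquad E\log^2(1+\mathcal K_b)<\infty .$$

*Proof.* It is enough to consider Lipschitz functions $\chi$ of $(h_{p_1},\dots,h_{p_d})$.

*Step 1: Conditions C hold for each $c_l$.* Fix $c=c_l$. By (3.2) and monotonicity, changing $p$ by $o(n)$ changes $h_p$ by $o(1)$ in mean. So we may take $p$ as in Lemma 4.2.

Enumerate the rational elements of $\mathcal F$ as $F_1,F_2,\dots$. Put $\psi_n^J=1$ off $B$, and on $B$ put

$$\psi_n^J(x)=\Big(1+\min_{k\le J}\sum_i\big|F_k\big(n\lambda_c(x)(X_i-x)\big)\big|^2\Big)^{-1}.$$

Define $\mathcal H_b^J$ by restricting the infimum in (2.1) to $F_1,\dots,F_J$, with $\mathcal H_1^J=1$.

At distinct continuity points $x$ of $f$, the point processes $\{nf(x)(X_i-x)\}$ converge to independent copies of $\Pi$. The tails of the sums above are uniformly small in mean. So the variables $\psi_n^J(x)$ converge in law to $\mathcal H^J_{\rho_c(x)}$, jointly for $c_1,\dots,c_d$ and independently at distinct points. Computing two moments shows that $\psi_n^J\rightsquigarrow\mathcal H_{\rho_c}^J$, jointly for $c_1,\dots,c_d$.

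By Lemma 4.2, $E\int(\psi_n^J-h_p)_+f\to0$. Together with (3.2), this gives

$$\lim_nE\int|h_p-\psi_n^J|\,f=c-\int f\,E\mathcal H_{\rho_c}^J .$$

As $J\to\infty$, the right side tends to $\int f\,(\rho_c-E\mathcal H_{\rho_c})$. This is nonpositive by Lemma 3.4, so it is zero. Since $f$ is bounded below, (5.1) follows.

The case $f\equiv1$ shows that $E\mathcal H_b=b$, and that $\mathcal H_b\le\mathcal H_{b'}$ almost surely when $b<b'$. Hence

$$E|\mathcal H_b-\mathcal H_{b'}|=|b-b'|,\qquad0<b,b'\le1.\tag{5.2}$$

Lemma 3.3 and Fatou's lemma give $E\log^2(1+\mathcal K_b)<\infty$.

*Step 2: general $f$.* Choose densities $f_r\to f$ in $L^1$ to which Step 1 applies, and mark their associated quantities by $(r)$. By Step 1, $f_rEh_p^{(r)}\to\lambda_c^{(r)}$ weakly in $L^1$. So (3.3) gives
$$\|\lambda_c^{(r)}-\lambda_c^{(s)}\|_1\le3\|f_r-f_s\|_1 .$$
Therefore $\lambda_c^{(r)}$ has an $L^1$ limit $\lambda$ of mass $c$, and $\min(f,c)\le\lambda\le f$ by Lemma 4.1.

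To identify $\lambda$, choose $t_r\to0$ so that
$$\nu_r=\min(\lambda_c,f_r)+t_r\min(1,(f_r-\lambda_c)_+)$$
has mass $c$. For large $r$, the function $\nu_r$ is admissible for $f_r$, and $\nu_r\le\lambda_c+t_r$. The functional $\mathcal E(\nu)+(\int\nu)^2\log2$ has a nonnegative kernel, so it is monotone in $\nu$. Thus
$$\mathcal E(\lambda)\le\liminf\mathcal E(\lambda_c^{(r)})\le\limsup\mathcal E(\nu_r)\le\mathcal E(\lambda_c),$$
and $\lambda=\lambda_c$.

It follows that $\rho_c^{(r)}\to\rho_c$ in measure on $\{f>0\}$. By (3.3) and (5.2), statement (5.1) passes to the limit on each set $\{f\ge\varepsilon\}$, and so holds on $\{f>0\}$.

Finally, inserting the Dirichlet kernel in (3.1) shows that $EL_p$ is at most $n/p$ times a Fejér mean of $f$. These means tend to $f$ in $L^1$. So $E\int_{\{f=0\}}L_p\to0$, which is (5.1) on $\{f=0\}$. □

## 6. Limit of the innovation variance

To pass from $K_p$ to a single order we use difference quotients. For $0\le j<k<n$ and $0\le b<b'<1$, put

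$$Q_{j,k}=\frac{n(K_k-K_j)}{k-j}=\frac1{k-j}\sum_{j\le i<k}\frac1{\hat f_i},\qquad\mathcal Q_{b,b'}=\frac{\mathcal K_{b'}-\mathcal K_b}{b'-b}.$$

Let $\omega(t)=t+\sqrt{2t}$.

**Lemma 6.1.** *We have $\int1/Q_{j,k}\le1$ and*

$$s_j\le\frac1{k-j}\sum_{j\le i<k}s_i\le\int\log Q_{j,k}\le s_k.\tag{6.1}$$

*If $j\le j'<k'\le k$, then*

$$\int\big|\log(Q_{j',k'}\hat f_k)\big|\le\omega(s_k-s_j).\tag{6.2}$$

*Proof.* The first assertion and the lower bounds in (6.1) follow from Jensen's inequality and the monotonicity of $s_i$. The function $y=Q_{j',k'}\hat f_k$ has integral one. With $z=y-1-\log y\ge0$, we get

$$0\le\int z=s_k-\int\log Q_{j',k'}\le s_k-s_j .$$

This completes (6.1). The elementary inequality $|\log y|\le\omega(z)$ and the concavity of $\omega$ give (6.2). □

**Lemma 6.2.** *The expectation $\Lambda(b,b')=E\log\mathcal Q_{b,b'}$ is finite. Suppose that $j/n\to b$ and $k/n\to b'$, where $0\le b<b'<c_*$ and $j=0$ if $b=0$. Then $Q_{j,k}\rightsquigarrow\mathcal Q_{b/f,b'/f}/f$, and*

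$$\int\log Q_{j,k}\to\int\big[\Lambda(b/f,b'/f)-\log f\big]$$

*in probability. If $f\equiv1$, the expectations converge too.*

*Proof.* The convergence of $Q_{j,k}$ follows from Theorem 5.1, since $\rho_b=b/f$ for $b<c_*$. Lemma 3.3 and the bound $\int1/Q_{j,k}\le1$ show that $\int\log^2Q_{j,k}$ is $O_P(1)$, with bounded expectation when $f\equiv1$. This gives the required uniform integrability. □

**Lemma 6.3.** *Let $g(b)=E\log(1+\mathcal K_b)$ and*

$$\Psi(b)=\frac{g(b)-b}b+\int_0^b\frac{g(t)-t}{t^2}\,dt,\qquad\Psi(0)=0.\tag{6.3}$$

*Then $\Psi$ is finite, continuous and nondecreasing on $[0,1)$, and*

$$\Psi(b)\le\Lambda(b,b')\le\Psi(b').\tag{6.4}$$

*Moreover $\Psi(b)>-\log(1-b)$ for $b>0$, and $\Psi(b)\sim b$ as $b\to0$.*

*Proof.* Take $f\equiv1$. For the moment, define $\Psi(c)$ as the supremum of $\Lambda(b,b')$ over $b<b'<c$. By (6.1), Lemma 6.2 and the monotonicity of $s_k$, this function is finite, and

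$$\Psi(c)\le\liminf Es_p\le\limsup Es_p\le\Psi(c+)\quad\text{when }p/n\to c.\tag{6.5}$$

Let $G(c)=\int_0^c\Psi$. To exclude jumps of $\Psi$, we vary the sample size with the order held fixed. Let $t>1$ and $n=\lfloor tp\rfloor$. Since $\det A_n=n^p\det\hat R_p$, bounded convergence in (6.5) gives

$$p^{-1}E\log\det A_n-\log p\to\log t-tG(1/t).$$

On the other hand, $\det A_{n+1}=(1+K_p(X_{n+1}))\det A_n$. By Theorem 5.1 and Lemma 3.3, the expected logarithm of this factor tends boundedly to $g(1/t)$. Summing over $n$ shows that $\log t-tG(1/t)$ is a primitive of $g(1/t)$.

By (5.2) and dominated convergence, $g$ is continuous and $g(0+)=0$. So $G$ is continuously differentiable on $(0,1)$, and the monotone function $\Psi$ is continuous there. Differentiation gives

$$c\Psi(c)-G(c)=g(c)-c.\tag{6.6}$$

Next, (6.1) and Jensen's inequality give

$$0\le G(c)/c\le\Lambda(0,c)=E\log(\mathcal H_c/c)+g(c)\le g(c).$$

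Thus $G(c)/c\to0$ as $c\to0$, and $\Psi(0+)=0$. Integrating (6.6) yields (6.3). Inequality (6.4) follows from (6.1) and (6.5).

The upper bound $\sum_{v\in\Pi}\operatorname{sinc}^2(bv)$ for $\mathcal L_b$ is arbitrarily small with positive probability. So $\mathcal H_b$, which has mean $b$, is not constant. Hence
$$g(b)=-E\log(1-\mathcal H_b)>-\log(1-b).$$
Inserting this in (6.3) gives $\Psi(b)>-\log(1-b)$.

For the last assertion it suffices to show that $g(b)-b\sim b^2/2$. With $W=\log(1+\mathcal K_b)$,
$$g(b)-b=E(W-1+e^{-W})=\tfrac12EW^2+O(EW^3).$$
As $b\to0$, the variable $b\sum_{v\in\Pi}\operatorname{sinc}^2(bv)$ tends to one in probability. So $\mathcal H_b/b\ge1-o_P(1)$. Since $\mathcal H_b/b$ has mean one, it tends to one in probability, and so does $W/b$.

The process $b\Pi$ contains $N=\lfloor1/(2b)\rfloor$ independent Poisson processes of rate two. Therefore $\mathcal L_b$ is at least a sum of $N$ independent copies of the positive variable $\mathcal L_{1/2}$. This gives $P(\mathcal L_b<\kappa N)\le e^{-\kappa N}$. Using four of the copies, it also gives $P(W>t)\le Ct^{-8}$. By Schwarz's inequality, $EW^3=O(b^3)$. Hence $EW^2\sim b^2$. □

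**Theorem 6.4.** *Under Conditions B,*

$$\hat\sigma_p^2\to\exp\int\big[\log f(x)-\Psi(c/f(x))\big]\,dx\quad\text{in probability}.$$

*Under Conditions A with $c>c_*$, we have $\hat\sigma_p^2\to0$ in probability.*

*Proof.* For $j<p<k$, (6.1) gives $\int\log Q_{j,p}\le s_p\le\int\log Q_{p,k}$. Take $j/n\to b$ and $k/n\to b'$, where $0<b<c<b'<c_*$. Apply Lemma 6.2 and (6.4), and let $b,b'\to c$. This proves the first assertion.

Let $c>c_*$. By Theorem 5.1, $Q_{0,p}\to\infty$ in measure on $\{f\le c\}$, a set of positive measure. The negative part of $\log Q_{0,p}$ has integral at most one. So $s_p\ge\int\log Q_{0,p}\to\infty$ in probability. □

For uniform data the limit is $e^{-\Psi(c)}$. It is strictly smaller than the value $1-c$ suggested by counting degrees of freedom.

## 7. Limit of $\hat f_p(\cdot)$

**Lemma 7.1.** *For each $c\in(0,1)$ there is a positive random variable $Y_c$ such that $\log\mathcal Q_{b,b'}\to-\log Y_c$ in $L^1$ as $b,b'\to c$. The map $c\mapsto\log Y_c$ is continuous in $L^1$, and $E\log Y_c=-\Psi(c)$. As $c\to0$, $Y_c\to1$ in probability.*

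*Proof.* Take $f\equiv1$, and let $[b_1,b_2]$ and $[b_3,b_4]$ be subintervals of $[b,b']\subset[0,1)$. Apply (6.2) twice, and pass to the limit by Theorems 5.1 and 6.4 and Fatou's lemma. We obtain

$$E\big|\log\mathcal Q_{b_1,b_2}-\log\mathcal Q_{b_3,b_4}\big|\le2\omega\big(\Psi(b')-\Psi(b)\big).\tag{7.1}$$

Since $\Psi$ is continuous, the limit exists and is continuous in $c$. Its mean is given by (6.4). Also, (7.1) gives $E|\log(\mathcal Q_{0,c}Y_c)|\le2\omega(\Psi(c))$, and the proof of Lemma 6.3 shows that $\mathcal Q_{0,c}=\mathcal K_c/c\to1$ in probability. □

Thus $1/Y_c$ is the derivative of $\mathcal K_c$ in probability.

**Theorem 7.2.** *Under Conditions B, $\hat f_p\rightsquigarrow f\,Y_{c/f}$, and in probability*

$$\int|\hat f_p-f|\to2\int f(x)\,E\big(1-Y_{c/f(x)}\big)_+\,dx>0 .$$

*Proof.* Let $j/n\to b\in(0,c)$. By (6.2) and Theorem 6.4,

$$\int|\log\hat f_p+\log Q_{j,p}|\le\omega\Big(\int\big[\Psi(c/f)-\Psi(b/f)\big]\Big)+o_P(1).$$

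By Lemma 6.2, $1/Q_{j,p}\rightsquigarrow f/\mathcal Q_{b/f,c/f}$. Letting $b\to c$ and using Lemma 7.1 proves the first assertion.

For the second, write $\int|\hat f_p-f|=2\int(f-\hat f_p)_+$ and approximate $f$ in this integrand by simple functions. The limit is positive because $E\log Y_b<0$. □

**Theorem 7.3.** *Under Conditions A, $\hat f_p\rightsquigarrow0$ on $S_c$. Off $S_c$ the function $\log\hat f_p$ is tight:*

$$\lim_{M\to\infty}\limsup_nE\,\big|\{x\notin S_c:\ |\log\hat f_p(x)|>M\}\big|=0 .$$

*Proof.* We have $\int K_p\hat f_p=p/n$, and $K_p\rightsquigarrow\infty$ on $S_c$ by Theorem 5.1. This proves the first assertion.

Next,
$$h_{p+1}-h_p=\frac1{n\hat f_p(1+K_p)(1+K_{p+1})},$$
so (3.2) gives
$$E\int\frac{f}{\hat f_p\,(1+K_{p+1})^2}\le1 .$$
Off $S_c$ we have $f>0$, and $K_{p+1}$ is tight by Theorem 5.1. So $1/\hat f_p$ is tight there. Finally, $\hat f_p$ is tight because it has integral one. □

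We close with an application to the choice of order. Akaike's criterion is the case $A=2$.

**Corollary 7.4.** *Let $A>0$ and $0<\varepsilon<c_*$, and let $\hat p$ minimize $\log\hat\sigma_p^2+Ap/n$ over $0\le p\le\varepsilon n$.*

*(a) If $A\le\int1/f$, there is $\kappa>0$ such that $P(\|\hat f_{\hat p}-f\|_1>\kappa)\to1$.*

*(b) If $A>\int1/f$ and $\varepsilon$ is small enough, depending on $f$ and $A$, then $\|\hat f_{\hat p}-f\|_1\to0$ in probability.*

*Proof.* Put $J(c)=Ac-\int\Psi(c/f)$ and let $0<\delta<\varepsilon$. By Theorem 6.4 and the monotonicity of $s_p$, the criterion equals $\int\log f+J(p/n)+o_P(1)$ uniformly for $\delta n\le p\le\varepsilon n$. For $p\le\delta n$, it is at least $\int\log f-\int\Psi(\delta/f)-o_P(1)$.

(a) Since $\Psi(b)>b$, we have $J(\varepsilon)<0$. So for small $\delta$, $\hat p\ge\delta n$ with probability tending to one. Now
$$\|\hat f_p-f\|_1\ge2c_*\int(1-\hat f_p/f)_+ .$$
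When $p/n\to c$, the right side has a limit that is positive and continuous in $c\in[\delta,\varepsilon]$. It is also a Lipschitz function of $\log\hat f_p\in L^1$. Since $Q_{p,p+1}=1/\hat f_p$, applying (6.2) on a fine finite grid of values of $c$ makes the convergence uniform in $p$. This proves (a).

(b) Since $\Psi(b)\sim b$, we have $J>0$ on $(0,\varepsilon]$ when $\varepsilon$ is small. For fixed $k$, the criterion at $k$ tends to the logarithm of the prediction variance of order $k$ of $f$. By Szegő's theorem, this decreases to $\int\log f$ as $k\to\infty$. Hence $\hat p/n\to0$ in probability, and $s_{\hat p}\ge-\int\log f-o_P(1)$.

With $q=\lfloor\delta n\rfloor$, inequality (6.2) gives
$$\int|\log\hat f_{\hat p}-\log\hat f_q|\le\omega\Big(\int\Psi(\delta/f)\Big)+o_P(1),$$
while $\hat f_q\rightsquigarrow fY_{\delta/f}$. Letting $\delta\to0$ and using Lemma 7.1 shows that $\hat f_{\hat p}\to f$ in measure, in probability. Both are densities, so Scheffé's lemma gives convergence in $L^1$. □

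## References

Baik, J., Kriecherbauer, T., McLaughlin, K. T.-R. and Miller, P. D. (2007). *Discrete Orthogonal Polynomials.* Princeton University Press.

Bass, R. F. and Gröchenig, K. (2005). Random sampling of multivariate trigonometric polynomials. *SIAM J. Math. Anal.* 36, 773–795.

Berman, R. J. (2009). Bergman kernels for weighted polynomials and weighted equilibrium measures of $\mathbb C^n$. *Indiana Univ. Math. J.* 58, 1921–1946.

Carmichael, J.-P. (1978). Consistency of the autoregressive method of density estimation. Technical Report 61, Statistical Science Division, State University of New York at Buffalo.

Cohen, A., Davenport, M. A. and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. *Found. Comput. Math.* 13, 819–834.

Dragnev, P. D. and Saff, E. B. (1997). Constrained energy problems with applications to orthogonal polynomials of a discrete variable. *J. Anal. Math.* 72, 223–259.

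Grenander, U. and Szegő, G. (1958). *Toeplitz Forms and Their Applications.* University of California Press.

Ingham, A. E. (1934). A note on Fourier transforms. *J. London Math. Soc.* 9, 29–32.

Lasserre, J. B. and Pauwels, E. (2019). The empirical Christoffel function with applications in data analysis. *Adv. Comput. Math.* 45, 1439–1468.

Loynes, R. M. (1962). The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philos. Soc.* 58, 497–520.

Máté, A., Nevai, P. and Totik, V. (1991). Szegő's extremum problem on the unit circle. *Ann. of Math.* 134, 433–453.

Rakhmanov, E. A. (1996). Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sb. Math.* 187, 1213–1228.

Ransford, T. (1995). *Potential Theory in the Complex Plane.* Cambridge University Press.

Ryan, Ø. and Debbah, M. (2009). Asymptotic behavior of random Vandermonde matrices with entries on the unit circle. *IEEE Trans. Inform. Theory* 55, 3115–3147.

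Simon, B. (2005). *Orthogonal Polynomials on the Unit Circle, Part 1.* American Mathematical Society.

Simon, B. (2009). Weak convergence of CD kernels and applications. *Duke Math. J.* 146, 305–330.

Totik, V. (2000). Asymptotics for Christoffel functions for general measures on the real line. *J. Anal. Math.* 81, 283–303.

Tucci, G. H. and Whiting, P. A. (2011). Eigenvalue results for large scale random Vandermonde matrices with unit complex entries. *IEEE Trans. Inform. Theory* 57, 3938–3954.
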